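# The Admissible Range of Relaxation for the Randomized Averaging Block Extended Bregman-Kaczmarz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging block Kaczmarz methods are often run with relaxation parameters beyond the range in which each step reduces the error. For the Euclidean objective, the exact mean-square threshold $\alpha_E$ is known. We ask how much of this range survives the Bregman update. Let $\alpha_B$ be the threshold below which the iteration converges for every 1-strongly convex objective. For matrices of rank $r$ with blocks of at most $\tau$ rows, we prove that the worst-case ratio $\alpha_E/\alpha_B$ has the exact order $\min\{\tau,\sqrt r\}$. In particular, $\alpha_B\ge\alpha_E/(2+\pi\sqrt r)$ regardless of conditioning. This gives linear convergence of the relaxed randomized averaging block extended Bregman-Kaczmarz (rRABEBK) method for parameters that can exceed the descent range by a factor of order $\sqrt r$. The proof replaces one-step descent by an inequality for a half derivative in time. We also show that soft thresholding alone can cause the full loss of order $\sqrt r$, even when the solution has one nonzero entry and all nonzero singular values are equal.

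**Keywords.** Randomized extended Kaczmarz method, Bregman-Kaczmarz, Relaxation parameter, Mean-square stability, Zames-Falb multiplier

## 1. Introduction

We study the combined optimization problem
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\mathcal R(A)}g^*(b-y),\tag{1.1}
$$
with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Throughout, $f:\mathbb R^n\to\mathbb R$ is $\mu_f$-strongly convex, and $g^*$ is the conjugate of a $\mu_g$-strongly convex function $g$ with Lipschitz gradient. For $g^*=\frac12\|\cdot\|_2^2$, the Euclidean objective $f=\frac12\|\cdot\|_2^2$ selects the least-squares solution of minimum norm, while
$$
f(x)=\lambda\|x\|_1+\tfrac12\|x\|_2^2\tag{1.2}
$$
favours a sparse one.

The randomized Kaczmarz method [16] solves consistent systems one row at a time, and its extended version [21] handles inconsistent data through an auxiliary column iteration. Averaging the projections within a block permits large relaxation parameters [4, 11]. Bregman variants accommodate nonsmooth objectives such as (1.2). They have been developed with single rows [14], with averaging [17], and in extended form [15].

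Dong, Xiao, Yin and Yin [2] combined these ingredients in the rRABEBK method. Let $\beta_{\max}$ be the largest ratio of squared spectral norm to squared Frobenius norm among the blocks. They proved linear convergence when the auxiliary parameter is below $2\mu_g/\beta_{\max}$ and the primary parameter is at most $\mu_f/\beta_{\max}$. In their experiments, where $\mu_f=\mu_g=1$, the fastest choice is usually $2.25/\beta_{\max}$, which lies outside both ranges. Later work treats adaptive steps [3, 20] and further geometries [6].

To our knowledge, the existing guarantees for constant relaxation and general $f$ all require an error measure to decrease at each step, at least in expectation. The same holds for the related step size conditions in coordinate and sketched gradient descent [8, 13]. For the Euclidean objective this requirement is unnecessary. The iteration is then linear, and its exact mean-square threshold $\alpha_E$ follows from results on stochastic gradient descent [1, 9].

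This suggests a question: *if a relaxation parameter works for the Euclidean method, by how much must it be reduced to work for every Bregman variant?*

Let $\alpha_B$ denote the threshold that is valid for all 1-strongly convex objectives. We prove that, for $1\le\tau\le r$,
$$
\frac{\min\{\tau,\sqrt r\}}{1000}\ \le\ \sup\frac{\alpha_E}{\alpha_B}\ \le\ \min\{\tau,\,2+\pi\sqrt r\},\tag{1.3}
$$
where the supremum runs over matrices of rank $r$ and partitions into blocks of at most $\tau$ rows. The bound by $\tau$ is elementary. The bound by $2+\pi\sqrt r$ comes from a new, computable range of parameters in which rRABEBK converges. The lower bound comes from a smooth objective for which the mean-square error grows exponentially. We prove two further results. The sparse objective (1.2) can itself lose a factor of order $\sqrt r$. Also, $\alpha_B$ exceeds $2/\beta_{\max}$ whenever $\alpha_E$ does, which happens almost surely for Gaussian matrices.

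The question is a stochastic relative of Kalman's problem [5] of deducing nonlinear stability from linear stability. Mulayoff and Stich [10] showed that linear analysis can be misleading for stochastic gradient descent on nonquadratic losses. Here a single convex potential is shared by all blocks, and we determine the size of the gap. Our main tool is a Zames-Falb multiplier [18, 19], a device brought to optimization in [7]. The multiplier inequality is classical. What is new is the use of the half derivative to compare the two thresholds without any dependence on the condition number.

Section 2 fixes notation, and Section 3 recalls the method and defines the thresholds. Section 4 contains the convergence theory. Section 5 gives the examples that prove sharpness, and Section 6 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Let $\mathcal R=\mathcal R(A^\top)$, let $r=\dim\mathcal R$, and let $\Pi$ be the orthogonal projector onto $\mathcal R$.

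If $f$ is $\mu$-strongly convex, then $\nabla f^*$ is $1/\mu$-Lipschitz, and $x=\nabla f^*(x^*)$ is equivalent to $x^*\in\partial f(x)$. For (1.2), $\nabla f^*$ is the entrywise soft thresholding map $S_\lambda(x)=\operatorname{sign}(x)(|x|-\lambda)_+$.

**Lemma 2.1** ([12, Theorem 2.1.5]). *If $\varphi$ is convex with 1-Lipschitz gradient, then for all $u,u'$,*
$$
\varphi(u')\ge\varphi(u)+\langle\nabla\varphi(u),u'-u\rangle+\tfrac12\|\nabla\varphi(u')-\nabla\varphi(u)\|^2.\tag{2.1}
$$

Let $\hat x$ solve (1.1). By the optimality condition, the closed convex set $U=\partial f(\hat x)\cap\mathcal R$ is nonempty.

**Definition 2.2.** The objective $f$ is *regular* if there is a constant $L$ such that
$$
\operatorname{dist}(x^*,U)\le L\|\nabla f^*(x^*)-\hat x\|\qquad\text{for all }x^*\in\mathcal R.
$$

Regularity follows from the three hypotheses used in [2, 15]. Calmness of $\partial f$ at $\hat x$ gives $\operatorname{dist}(x^*,\partial f(\hat x))\le L_0\|x-\hat x\|$ for $x^*\in\partial f(x)$ and $x$ near $\hat x$. Linear growth, $\|x^*\|\le\rho_1\|x\|+\rho_2$, extends this bound to all $x$ with a larger constant. Linear regularity of $\{\partial f(\hat x),\mathcal R\}$ bounds $\operatorname{dist}(x^*,U)$ by a multiple of $\operatorname{dist}(x^*,\partial f(\hat x))$ on $\mathcal R$. In particular, (1.2) is regular, and so is every objective with Lipschitz gradient.

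## 3. The rRABEBK Method and Two Relaxation Thresholds

Let $\mathcal I=\{\mathcal I_i\}$ and $\mathcal J=\{\mathcal J_j\}$ partition the rows and columns of $A$ into nonzero blocks $A_i=A_{\mathcal I_i,:}$ and $A^j=A_{:,\mathcal J_j}$. The indices $i_k,j_k$ are drawn independently, with probabilities proportional to the squared Frobenius norms of the blocks. Starting from $z_0^*=b$ and $x_0^*=0$, the method of [2] computes
$$
\begin{aligned}
z_{k+1}^*&=z_k^*-\frac{\alpha^{(z)}}{\|A^{j_k}\|_F^2}A^{j_k}(A^{j_k})^\top z_k,& z_k&=\nabla g^*(z_k^*),\\
x_{k+1}^*&=x_k^*-\frac{\alpha^{(x)}}{\|A_{i_k}\|_F^2}A_{i_k}^\top\big(Ax_k-b+z_{k+1}^*\big)_{\mathcal I_{i_k}},\quad& x_k&=\nabla f^*(x_k^*).
\end{aligned}\tag{3.1}
$$
Define
$$
P_i=\frac{A_i^\top A_i}{\|A_i\|_F^2},\qquad \bar P=\mathbb E P=\frac{A^\top A}{\|A\|_F^2},\qquad\beta_{\max}=\max_i\|P_i\|,
$$
where $P$ has the law of $P_{i_k}$. We regard these matrices as operators on $\mathcal R$, so that $\bar P\succ0$.

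If $z_{k+1}^*$ equals its target $b-\hat y$, the second line of (3.1) becomes the *basic iteration*
$$
x_{k+1}^*=x_k^*-\alpha P_{i_k}(x_k-\hat x),\qquad x_k=\nabla f^*(x_k^*),\qquad x_0^*\in\mathcal R.\tag{3.2}
$$
The first line of (3.1) is itself a basic iteration in the variable $z_k^*-b$, for the problem of minimizing $g(z)-\langle b,z\rangle$ subject to $A^\top z=0$. If $\hat z$ solves that problem, the optimality conditions give $\nabla g(\hat z)=b-\hat y$.

Dividing $f$, $x_k^*$ and $\alpha$ by $\mu_f$ leaves $x_k$ unchanged, so we take $\mu_f=1$ when discussing (3.2). Fix $\hat u\in U$ and put
$$
u_k=x_k^*-\hat u,\qquad\varphi(u)=f^*(\hat u+u)-f^*(\hat u)-\langle\hat x,u\rangle\quad(u\in\mathcal R).
$$
Then $\varphi$ belongs to the class $\Phi$ of convex functions on $\mathcal R$ with 1-Lipschitz gradient and $\min\varphi=\varphi(0)=0$. The basic iteration reads
$$
u_{k+1}=u_k-\alpha P_{i_k}e_k,\qquad e_k=\nabla\varphi(u_k)=\Pi(x_k-\hat x).\tag{3.3}
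$$

For the Euclidean objective we have $e_k=u_k$. The following result is known [1, 9], and we recall its short proof.

**Lemma 3.1.** *Define $\alpha_E$ by*
$$
\frac2{\alpha_E}=\max_{Y=Y^\top\ne0}\frac{\mathbb E\operatorname{tr}(YPYP)}{\operatorname{tr}(Y\bar PY)}.\tag{3.4}
$$
*For $f=\frac12\|\cdot\|^2$ and $\alpha>0$, iteration (3.2) converges to $\hat x$ in mean square from every $x_0^*\in\mathcal R$ if and only if $\alpha<\alpha_E$.*

*Proof.* The matrix $\mathbb E u_ku_k^\top$ evolves under $\mathcal T_\alpha(Y)=\mathbb E[(I-\alpha P)Y(I-\alpha P)]$. This map is self-adjoint and preserves the semidefinite cone. By the Perron-Frobenius theorem for cones, its spectral radius is an eigenvalue with a positive semidefinite eigenvector. Since
$$
\langle Y,\mathcal T_\alpha Y\rangle=\|Y\|_F^2-2\alpha\operatorname{tr}(Y\bar PY)+\alpha^2\,\mathbb E\operatorname{tr}(YPYP),
$$
the spectral radius is below one exactly when $\alpha<\alpha_E$, and it equals one at $\alpha_E$. ∎

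Take $Y=ww^\top$ in (3.4), with $w$ a leading unit eigenvector of $\bar P$, and then take $Y=I$. If the blocks have at most $\tau$ rows, then $\operatorname{tr}P^2\ge1/\tau$, and the two choices give
$$
\alpha_E\le2/\|\bar P\|,\qquad\alpha_E\le2\tau.\tag{3.5}
$$

**Definition 3.2.** The *Bregman threshold* $\alpha_B=\alpha_B(A,\mathcal I)$ is the supremum of all $\bar\alpha$ with the following property. For every $\alpha\in(0,\bar\alpha)$, every 1-strongly convex $f$, every $\hat y\in\mathcal R(A)$ and every $x_0^*\in\mathcal R$, iteration (3.2) satisfies $\mathbb E\|x_k-\hat x\|^2\to0$.

Lemma 3.1 gives $\alpha_B\le\alpha_E$.

**Remark 3.3.** Quadratic objectives cause no loss. For them, $\varphi(u)=\frac12u^\top Hu$ with $0\prec H\preceq I$, and $H^{1/2}u_k$ follows the linear recursion with $\tilde P=H^{1/2}PH^{1/2}$. For symmetric $X$ and $Y=H^{1/2}XH^{1/2}$,
$$
\mathbb E\operatorname{tr}(X\tilde PX\tilde P)=\mathbb E\operatorname{tr}(YPYP),\qquad\mathbb E\operatorname{tr}(X\tilde PX)=\operatorname{tr}(\bar PYH^{-1}Y)\ge\operatorname{tr}(Y\bar PY).
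$$
Their threshold is therefore at least $\alpha_E$. Any gap between $\alpha_B$ and $\alpha_E$ is a nonlinear effect.

## 4. Convergence Beyond the Descent Range

We proceed in two stages. We first bound the total energy of the sequence $e_k$, and then turn this bound into convergence of (3.1).

**Definition 4.1.** A parameter $\alpha>0$ is *admissible* for $(A,\mathcal I)$ if there is a constant $C$ such that (3.3) satisfies
$$
\sum_{k\ge0}\mathbb E\|e_k\|^2\le C\|u_0\|^2\qquad\text{for all }\varphi\in\Phi,\ u_0\in\mathcal R.
$$

The usual descent argument starts from
$$
\mathbb E[\varphi(u_{k+1})\mid u_k]\le\varphi(u_k)-\tfrac\alpha2\,e_k^\top(2\bar P-\alpha\,\mathbb EP^2)e_k.
$$
Since $\varphi(u_0)\le\frac12\|u_0\|^2$, it shows that $\alpha$ is admissible whenever
$$
\alpha\,\mathbb EP^2\prec2\bar P.\tag{4.1}
$$
This is the expected descent condition of [8, 13] in the present setting. It holds for all $\alpha<2/\beta_{\max}$.

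### 4.1. An Energy Estimate Based on a Half Derivative

Write $(1-\zeta)^{1/2}=1-\sum_{j\ge1}c_j\zeta^j$. The coefficients satisfy $c_j>0$ and $\sum_jc_j=1$. The next lemma is the Zames-Falb inequality [7, 18, 19] for this multiplier.

**Lemma 4.2.** *Let $\varphi\in\Phi$, and let $u_k\in\mathcal R$ be any sequence with $u_k=0$ for $k<0$. Put $e_k=\nabla\varphi(u_k)$ and $w_k=u_k-e_k$. Then, for every $K\ge0$,*
$$
\sum_{k=0}^K\Big\langle e_k,\ w_k-\sum_{j\ge1}c_jw_{k-j}\Big\rangle\ge0.
$$

*Proof.* Let $\psi_k=\varphi(u_k)-\frac12\|e_k\|^2$. Inequality (2.1) with $u=0$ gives $\psi_k\ge0$, and $\psi_k=0$ for $k<0$. With $u=u_k$ and $u'=u_l$, it gives $\langle e_k,w_k-w_l\rangle\ge\psi_k-\psi_l$. The sum is therefore at least $\sum_jc_j\sum_{k=0}^K(\psi_k-\psi_{k-j})$. Each inner sum telescopes to a nonnegative number. ∎

Let $Y_*$ be the symmetric solution of the Lyapunov equation
$$
\bar PY_*+Y_*\bar P=2G,\qquad G=\mathbb E\big[P\bar P^{-1/2}P\big],
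$$
and define
$$
\nu=\|\bar P^{1/2}Y_*\|,\qquad\alpha_*=\alpha_*(A,\mathcal I)=\frac1{\|\bar P\|+\pi\nu/2}.\tag{4.2}
$$

**Theorem 4.3.** *Every $\alpha\in(0,\alpha_*)$ is admissible. More precisely,*
$$
\sum_{k\ge0}\mathbb E\|e_k\|^2\le\frac{\pi\,\|u_0\|^2}{2\alpha\,(1-\alpha/\alpha_*)\,\lambda_{\min}(\bar P)}.\tag{4.3}
$$
*Moreover,*
$$
\alpha_*\ge\frac{\alpha_E}{2+\pi\sqrt r}.\tag{4.4}
$$

*Proof.* Put $a=\alpha\|\bar P\|<1$ and fix a horizon $K$.

*Step 1: a pathwise inequality.* Let $\xi_0=u_0$ and $\xi_{k+1}=-\alpha(P_{i_k}-\bar P)e_k$. Summing (3.3) gives
$$
w_k=\sum_{j=0}^k(\xi_j-\alpha\bar Pe_j)-(I-\alpha\bar P)e_k.
$$
In terms of generating series, this is equivalent to
$$
(1-\zeta)^{1/2}w(\zeta)=(1-\zeta)^{-1/2}\xi(\zeta)-\big[(1-\zeta)^{-1/2}\alpha\bar P+(1-\zeta)^{1/2}(I-\alpha\bar P)\big]e(\zeta).\tag{4.5}
$$
The coefficients of order at most $K$ on the right involve only those $e_j,\xi_j$ with $j\le K$. Set
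$$
\hat e(\theta)=\sum_{k=0}^Ke_k\mathrm e^{\mathrm ik\theta},\qquad\hat\xi(\theta)=\sum_{k=0}^K\xi_k\mathrm e^{\mathrm ik\theta},
$$
and write $\int$ for $\frac1{2\pi}\int_0^{2\pi}d\theta$.

The functions $(1-\zeta)^{\pm1/2}$ lie in the Hardy space $H^1$, so their Taylor coefficients are the Fourier coefficients of their boundary values. With $s=2\sin(\theta/2)$, these boundary values are $s^{\pm1/2}\mathrm e^{\pm\mathrm i(\theta-\pi)/4}$. Their real parts are at least $s^{\pm1/2}/\sqrt2$.

Pair the $k$th coefficient of (4.5) with $e_k$, sum over $k\le K$, and apply Lemma 4.2. Writing the sums as integrals and taking real parts, we obtain
$$
\frac{Q}{\sqrt2}\le\int s^{-1/2}\,|\hat e^{\mathsf H}\hat\xi|,
$$
where $\mathsf H$ denotes the conjugate transpose and
$$
Q=\int\hat e^{\mathsf H}\Omega\,\hat e,\qquad\Omega(\theta)=s^{-1/2}\alpha\bar P+s^{1/2}(I-\alpha\bar P)\succ0.
$$
The number $Q$ is finite because $s^{-1/2}$ is integrable. The Cauchy-Schwarz inequality with weight $\Omega$ now yields
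$$
Q\le2\int s^{-1}\,\hat\xi^{\mathsf H}\Omega^{-1}\hat\xi.\tag{4.6}
$$

*Step 2: taking expectations.* On an eigenspace of $\alpha\bar P$ with eigenvalue $d\in(0,a]$, the operator $s^{-1}\Omega^{-1}$ acts as $s^{-1/2}/(d+(1-d)s)$. This expression decreases in $s$, and $s\ge2\theta/\pi$ on $[0,\pi]$. Hence
$$
\int\frac{s^{-1/2}}{d+(1-d)s}\le\frac12\int_0^\infty\frac{\sigma^{-1/2}\,d\sigma}{d+(1-d)\sigma}=\frac{\pi}{2\sqrt{d(1-d)}}.
$$
The vectors $\xi_1,\xi_2,\dots$ are martingale differences, so all cross terms in (4.6) have mean zero. Also,
$$
\mathbb E\,\xi_{k+1}^\top\bar P^{-1/2}\xi_{k+1}\le\alpha^2\,\mathbb E\,e_k^\top Ge_k.
$$
Therefore
$$
\mathbb EQ\le\frac{\pi}{\sqrt{\alpha(1-a)}}\Big(u_0^\top\bar P^{-1/2}u_0+\alpha^2\sum_{k=0}^K\mathbb E\,e_k^\top Ge_k\Big).\tag{4.7}
$$

*Step 3: absorbing the last term.* Let $S=\mathbb E\int\|\hat e\|\,\|\bar P^{1/2}\hat e\|$, which is finite. The arithmetic-geometric mean inequality gives
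$$
\hat e^{\mathsf H}\Omega\hat e\ge s^{-1/2}\alpha\|\bar P^{1/2}\hat e\|^2+s^{1/2}(1-a)\|\hat e\|^2\ge2\sqrt{\alpha(1-a)}\,\|\hat e\|\,\|\bar P^{1/2}\hat e\|.
$$
The frequency cancels here, which is the reason for using the exponent $1/2$. Thus $\mathbb EQ\ge2\sqrt{\alpha(1-a)}\,S$.

By the Lyapunov equation and Parseval's identity,
$$
\sum_{k=0}^K\mathbb E\,e_k^\top Ge_k=\mathbb E\int\hat e^{\mathsf H}Y_*\bar P\hat e\le\nu S.
$$
Substituting both estimates into (4.7) gives
$$
2\alpha\big(1-a-\tfrac\pi2\alpha\nu\big)S\le\pi\,u_0^\top\bar P^{-1/2}u_0.
$$
The bracket equals $1-\alpha/\alpha_*$, and $S\ge\lambda_{\min}(\bar P)^{1/2}\sum_{k\le K}\mathbb E\|e_k\|^2$. Letting $K\to\infty$ proves (4.3).

*Step 4: comparison with $\alpha_E$.* The bilinear form $\mathcal B(Y,Z)=\mathbb E\operatorname{tr}(YPZP)$ on symmetric operators is symmetric and positive semidefinite. By (3.4), $\mathcal B(\bar P^{-1/2},\bar P^{-1/2})\le2r/\alpha_E$. The Cauchy-Schwarz inequality and (3.4) then give
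$$
\operatorname{tr}(Y_*\bar PY_*)=\operatorname{tr}(Y_*G)=\mathcal B(Y_*,\bar P^{-1/2})\le\frac2{\alpha_E}\sqrt{r\operatorname{tr}(Y_*\bar PY_*)}.
$$
Consequently $\nu\le\|\bar P^{1/2}Y_*\|_F\le2\sqrt r/\alpha_E$. Together with (3.5), this proves (4.4). ∎

**Remark 4.4.** The new range can exceed the descent range (4.1) by a factor of order $\sqrt r$. Let $A\in\mathbb R^{r\times r}$ have two blocks. The first is a multiple of the unit row $v^\top=(\delta,\sqrt{1-\delta^2},0,\dots,0)$, scaled to have probability $p$. The second is $B=(0\ \ I_{r-1})$.

Testing (4.1) on the first coordinate vector shows that it requires $\alpha<2$. On the other hand, $(v^\top Yv)^2\le2\delta^2\|Yv\|^2+2\|BY\|_F^2$, so
$$
\begin{aligned}
\mathbb E\operatorname{tr}(YPYP)&\le2\delta^2p\|Yv\|^2+\Big(2p+\frac{1-p}{(r-1)^2}\Big)\|BY\|_F^2,\\
\operatorname{tr}(Y\bar PY)&=p\|Yv\|^2+\frac{1-p}{r-1}\|BY\|_F^2.
\end{aligned}
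$$
For small $\delta,p>0$ this gives $\alpha_E\ge r-1$, and hence $\alpha_*\ge(r-1)/(2+\pi\sqrt r)$.

For other matrices, $\alpha_*$ may be smaller than $2/\beta_{\max}$. The next result shows that the value $2/\beta_{\max}$ can still be exceeded, unless the Euclidean method already fails there.

**Proposition 4.5.** *If $\alpha_E>2/\beta_{\max}$, then every $\alpha$ in a neighbourhood of $2/\beta_{\max}$ is admissible. The hypothesis holds almost surely if $A$ has independent standard Gaussian entries, $n\ge2$, and there are at least two blocks, each with at least two rows.*

*Proof.* Write $T=I-\alpha P$, and let $u^+$ and $e^+$ be the values after one step from $u$. Since $u-u^+=e-Te$, inequality (2.1) gives
$$
2\varphi(u^+)-2\varphi(u)\le2\langle e^+,Te\rangle-\|e^+\|^2-\|e\|^2.
$$
For $0\preceq Z\prec I$, put $V(u)=2\varphi(u)+e^\top Ze$. Adding the quadratic terms and maximizing over $e^+$, we find
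$$
V(u^+)-V(u)\le e^\top\big[T(I-Z)^{-1}T-I-Z\big]e.
$$
Since $0\le V(u)\le2\|u\|^2$, the parameter $\alpha$ is admissible if $\mathbb E[T(I-Z)^{-1}T]\prec I+Z$.

At $\alpha=2/\beta_{\max}<\alpha_E$ we have $T^2\preceq I$, and $Y=\sum_{k\ge0}\mathcal T_\alpha^k(I)$ satisfies $\mathcal T_\alpha Y=Y-I$. With $Z=\varepsilon Y$,
$$
\mathbb E[T(I-Z)^{-1}T]\preceq I+Z-\varepsilon I+O(\varepsilon^2).
$$
The required strict inequality thus holds for small $\varepsilon$, and it persists for nearby $\alpha$.

For the second claim, (4.1) gives $\alpha_E\ge2/\beta_{\max}$. Suppose equality holds, and let $T_i=I-\alpha_EP_i$. By the proof of Lemma 3.1, $\mathcal T_{\alpha_E}Y=Y$ for some nonzero $Y\succeq0$. The range of $Y$ is then invariant under every $T_i$, and hence under every $P_i$. Taking traces gives $(I-T_i^2)Y=0$, that is,
$$
P_i(\beta_{\max}I-P_i)Y=0\qquad\text{for all }i.
$$
For a Gaussian matrix, almost surely exactly one block attains $\beta_{\max}$. All other blocks then vanish on the range of $Y$. Since $\bar P\succ0$, this range contains a leading right singular vector of the remaining block. Almost surely, the leading singular direction of each block is unique and, by independence, is annihilated by no other block. Equality therefore has probability zero. ∎

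### 4.2. Convergence of the rRABEBK Method with Large Relaxation Parameters

In (3.1), the error of the auxiliary sequence perturbs the primary iteration. The next lemma allows for this perturbation.

**Lemma 4.6.** *Let $\alpha$ be admissible and let $f$ be 1-strongly convex.*

(i) *The basic iteration satisfies $\mathbb E\|x_k-\hat x\|^2\to0$.*

(ii) *Let $f$ be regular, and add a random vector $\eta_k\in\mathcal R$ to the update of $x_k^*$ in (3.2). Suppose that $\mathbb E\|\eta_k\|^2$ decays geometrically and that $(i_l)_{l\ge k}$ is independent of $x_k^*$ for every $k$. Then $\mathbb E\operatorname{dist}(x_k^*,U)^2$ and $\mathbb E\|x_k-\hat x\|^2$ decay geometrically.*

*Proof.* Strong convexity gives
$$
\|x_k-\hat x\|^2\le\langle u_k,x_k-\hat x\rangle=\langle u_k,e_k\rangle.\tag{4.8}
$$

(i) By (3.3),
$$
\mathbb E\|\bar P^{-1/2}u_{k+1}\|^2=\mathbb E\|\bar P^{-1/2}u_k\|^2-2\alpha\,\mathbb E\langle u_k,e_k\rangle+\alpha^2\,\mathbb E\|\bar P^{-1/2}P_{i_k}e_k\|^2.
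$$
The middle term is nonpositive and the last term is summable. Hence $\mathbb E\|u_k\|^2$ is bounded. Since $\mathbb E\|e_k\|^2\to0$, the claim follows from (4.8).

(ii) Put $\Delta_k=\operatorname{dist}(x_k^*,U)$. The vector $e_k$ does not depend on the choice of $\hat u$. Choosing the point of $U$ nearest to $x_k^*$ in (4.8) and using regularity, we obtain $\Delta_k\le L^2\|e_k\|$.

Consider first the unperturbed iteration, and let $V(x_0^*)=\sum_k\mathbb E\Delta_k^2$. Admissibility gives $\Delta_0^2\le V(x_0^*)\le C_1\Delta_0^2$, with $C_1\ge1$ independent of $x_0^*$. By the Markov property,
$$
\mathbb EV(x_1^*)=V(x_0^*)-\Delta_0^2\le(1-1/C_1)V(x_0^*).
$$
There is therefore a $K$ such that $\mathbb E\Delta_K^2\le\Delta_0^2/4$ for every starting point.

Now compare the perturbed iteration on $[l,l+K]$ with the unperturbed one that starts at $x_l^*$ and uses the same blocks. Each step is a $(1+\alpha)$-Lipschitz map, so
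$$
(\mathbb E\Delta_{l+K}^2)^{1/2}\le\tfrac12(\mathbb E\Delta_l^2)^{1/2}+(1+\alpha)^K\sum_{k=l}^{l+K-1}(\mathbb E\|\eta_k\|^2)^{1/2}.
$$
This implies geometric decay of $\mathbb E\Delta_k^2$. Finally, $\|x_k-\hat x\|\le\Delta_k$. ∎

**Theorem 4.7.** *Let $f$ be regular. Suppose that $\alpha^{(x)}/\mu_f$ is admissible for $(A,\mathcal I)$ and $\alpha^{(z)}/\mu_g$ is admissible for $(A^\top,\mathcal J)$. This holds in particular if*
$$
0<\alpha^{(x)}<\frac{\mu_f\,\alpha_E(A,\mathcal I)}{2+\pi\sqrt r},\qquad0<\alpha^{(z)}<\frac{\mu_g\,\alpha_E(A^\top,\mathcal J)}{2+\pi\sqrt r}.
$$
*Then there are $C<\infty$ and $\rho<1$ such that the iterates (3.1) satisfy*
$$
\mathbb E\|z_k^*-(b-\hat y)\|^2+\mathbb E\|x_k-\hat x\|^2\le C\rho^k.
$$

*Proof.* The stated ranges are admissible by Theorem 4.3. The auxiliary objective has Lipschitz gradient, so it is regular, and its set $U$ is $\{-\hat y\}$. Lemma 4.6(ii) with $\eta_k=0$ gives the estimate for $z_k^*$. The primary iteration is (3.2) with the perturbation
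$$
\eta_k=-\frac{\alpha^{(x)}}{\|A_{i_k}\|_F^2}A_{i_k}^\top\big(z_{k+1}^*-(b-\hat y)\big)_{\mathcal I_{i_k}}\in\mathcal R.
$$
After rescaling by $\mu_f$, a second application of Lemma 4.6(ii) completes the proof. ∎

**Corollary 4.8.** *For every matrix and partition,*
$$
\max\Big\{\frac2{\beta_{\max}},\ \frac{\alpha_E}{2+\pi\sqrt r}\Big\}\le\alpha_B\le\alpha_E.
$$
*Moreover, $\alpha_B=2/\beta_{\max}$ if and only if $\alpha_E=2/\beta_{\max}$, and the upper bound in (1.3) holds.*

*Proof.* Combine Lemma 4.6(i) with (4.1), Theorem 4.3 and Proposition 4.5. Since $\beta_{\max}\le1$, we have $\alpha_B\ge2$, and (3.5) gives $\alpha_E/\alpha_B\le\tau$. ∎

## 5. Sharpness Examples

Both examples use the same mechanism. Certain single rows spread an error in one distinguished direction over $N$ other directions, with random signs. In the linear iteration little of this error returns. A nonlinear map $\nabla f^*$ can respond to its size regardless of sign and feed it back into the distinguished direction.

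The following lemma controls these rows in the linear iteration.

**Lemma 5.1.** *Let $q_0,\dots,q_N$ be an orthonormal basis and let $0<\delta\le1$. If $v$ is uniform on $\{\delta q_0\pm q_j:1\le j\le N\}$, then every symmetric $Y$ satisfies*
$$
\mathbb E(v^\top Yv)^2\le2\max\{\delta^4,1/N\}\,\|Y\|_F^2.
$$

*Proof.* In the given basis, the left side equals $\frac1N\sum_{j\ge1}[(\delta^2Y_{00}+Y_{jj})^2+4\delta^2Y_{0j}^2]$. This is at most $2\delta^4Y_{00}^2+\frac2N\sum_{j\ge1}(Y_{jj}^2+2Y_{0j}^2)$. ∎

### 5.1. Divergence for a Smooth Objective

**Theorem 5.2.** *Let $\tau\le r$ and $\omega=\min\{\tau,\sqrt{r-1}\}\ge1000$. There is a matrix of full column rank $r$, with blocks of at most $\tau$ rows, such that $\alpha_E\ge2\omega/3$ and the following holds. For some 1-strongly convex $f$ with 2-Lipschitz gradient, and for $b=0$ and $g^*=\frac12\|\cdot\|^2$, the error $\mathbb E\|x_k-\hat x\|^2$ of (3.1) grows exponentially whenever $\alpha^{(x)}\ge500$.*

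*Proof.* Let $N=r-1$ and $\delta=N^{-1/4}$, and let $q_0,\dots,q_N$ be the coordinate vectors. For each of the $r$ cyclic intervals of length $\tau$ in $\{0,\dots,N\}$, form a block from the rows $\tau^{-1/2}q_j^\top$ with $j$ in that interval. Add the $2N$ single-row blocks $\frac\delta{\sqrt2}(\delta q_0\pm q_j)^\top$, $j\ge1$. With $\varepsilon=\|A\|_F^{-2}$,
$$
\bar P=\varepsilon\operatorname{diag}\big(2,(1+\delta^2)I_N\big).
$$
Each interval block has probability $\varepsilon$, and the single rows have total probability $\varepsilon\sqrt N(1+\delta^2)$. Every coordinate lies in $\tau$ intervals, so Lemma 5.1 gives
$$
\mathbb E\operatorname{tr}(YPYP)\le\varepsilon\Big(\frac1\tau+\frac2{\sqrt N}\Big)\|Y\|_F^2\le\frac3\omega\operatorname{tr}(Y\bar PY).
$$
Thus $\alpha_E\ge2\omega/3$.

Let $\mathcal K=\{(t,y)\in\mathbb R\times\mathbb R^N:\|y\|\le t\}$ and
$$
f(x)=\tfrac12\|x\|^2+\tfrac12\operatorname{dist}(x,\mathcal K)^2-\langle q_1,x\rangle.
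$$
Since $b=0$, we have $z_k^*=0$, $\hat x=0$ and $u_0=q_1$. By Moreau's decomposition, $x=e=\frac12(u+\Pi_{\mathcal K}u)$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. For $u=(t,y)$,
$$
\Pi_{\mathcal K}u=\begin{cases}u,&t\ge\|y\|,\\ 0,&t\le-\|y\|,\\ \frac12(t+\|y\|)\,(1,\,y/\|y\|),&\text{otherwise.}\end{cases}
$$
Write $e=(e_t,e_y)$. In each case $e_y=\theta y$ with $\theta\in[\frac12,1]$, and
$$
e_t\ge\tfrac14(3t+\|y\|),\qquad-te_t\le\tfrac1{48}\|y\|^2.
$$
The first inequality implies $\|y\|^2\le32e_t^2+18t^2$. For fixed $e$, averaging over the blocks gives
$$
\mathbb E\|(Pe)_y\|^2\ge\frac{\varepsilon e_t^2}{1+\delta^2},\qquad\mathbb E(Pe)_t^2\le\varepsilon\Big(\frac{e_t^2}\tau+\delta^2e_t^2+\frac{\|e_y\|^2}N\Big).
$$
Put $\alpha=\alpha^{(x)}$, $R_k=\mathbb E\|y_k\|^2$, $Z_k=\mathbb Et_k^2$ and $F_k=\mathbb E\,e_t(u_k)^2$. Expanding the squares in (3.3), we obtain
$$
\begin{aligned}
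R_{k+1}&\ge R_k-2\alpha\varepsilon(1+\delta^2)R_k+\frac{\alpha^2\varepsilon}{1+\delta^2}F_k,\\
Z_{k+1}&\le Z_k+\frac{\alpha\varepsilon}{12}R_k+\alpha^2\varepsilon\Big(\frac2\omega F_k+\frac{R_k}N\Big).
\end{aligned}
$$
Let $V_k=R_k-36Z_k$, so that $V_0=1$. If $V_k\ge0$, then $F_k\ge(R_k-18Z_k)/32\ge R_k/64$. Since $\delta^2\le10^{-3}$, $N\ge10^6$ and $\alpha\ge500$,
$$
V_{k+1}-V_k\ge\alpha\varepsilon R_k\Big[\alpha\Big(\frac{0.92}{64}-\frac{36}N\Big)-5.002\Big]\ge\alpha\varepsilon R_k\ge\alpha\varepsilon V_k.
$$
By induction, $\mathbb E\|x_k\|^2\ge R_k/4\ge(1+\alpha\varepsilon)^k/4$. ∎

For $\omega\ge1000$, the theorem gives $\alpha_E/\alpha_B\ge\omega/750\ge\min\{\tau,\sqrt r\}/1000$. For $\omega<1000$ we have $\min\{\tau,\sqrt r\}\le1000$, and $\alpha_E/\alpha_B\ge1$ suffices. This completes the proof of (1.3).

### 5.2. Failure of Convergence for Sparse Least-Squares Problems

The next example uses the objective (1.2) and the initialization of [2]. The auxiliary sequence is exact after one step, so the failure is due entirely to soft thresholding.

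**Theorem 5.3.** *There is an absolute constant $M$ with the following property. For every $\lambda>0$ and every sufficiently large power of two $N$, there are a matrix $A\in\mathbb R^{(3N+1)\times(2N+1)}$ of rank $N+1$, a row partition and a 1-sparse vector $\hat x$ such that:*

(i) *All nonzero singular values of $A$ equal one, and $\alpha=MN^{1/4}$ satisfies $\alpha\le5M^2\alpha_E/\sqrt N$.*

(ii) *Let $f$ be given by (1.2), let $g^*=\frac12\|\cdot\|^2$, and let $b\in A\hat x+\mathcal N(A^\top)$. Then $\hat x$ solves (1.1). Run (3.1) with one column block, the parameter $\alpha^{(z)}=\|A\|_F^2/\|A\|^2$ recommended in [2], and $\alpha^{(x)}=\alpha$. Then*
$$
\sup_k\mathbb E\|x_k-\hat x\|^{-\vartheta}<\infty\qquad\text{for some }\vartheta>0.
$$
*In particular, $\Pr(x_k\to\hat x)=0$, and $x_k$ does not converge to $\hat x$ in probability.*

*Proof.* The constant $M\ge1$ is fixed in Step 4, independently of $N$. Throughout, $N$ is large in terms of $M$. Put $r=N+1$ and $\delta=N^{-1/4}$. Operations on $y\in\mathbb R^N$ are entrywise, and $\langle y\rangle$ denotes the mean of the entries.

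*Step 1: the matrix.* Define
$$
J(t,y)=\Big(t,\ \frac{t+y}{\sqrt{2N}},\ \frac{t-y}{\sqrt{2N}}\Big)\in\mathbb R^{2N+1},\qquad\text{so that}\quad\|J(t,y)\|^2=2t^2+\langle y^2\rangle.
$$
Let $h_1,\dots,h_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. The vectors $q_0=J(1,0)/\sqrt2$ and $q_j=J(0,h_j)$ are orthonormal. For $h=\pm h_j$, put
$$
v=J(\delta,h)=\sqrt2\,\delta q_0\pm q_j,\qquad\kappa=\frac\alpha{\|v\|^2}=\frac\alpha{1+2\delta^2}.
$$
The matrix $A$ consists of the $2N$ single-row blocks $\sqrt{\kappa/(2N)}\,v^\top$ and one large block. The large block has the rows $\sqrt{1-2\kappa\delta^2}\,q_0^\top$ and $\sqrt{1-\kappa/N}\,q_j^\top$, $j\ge1$.

Then $\mathcal R$ is the range of $J$, $A^\top A=\Pi$ and $\bar P=I/r$. A single row is chosen with total probability $p=\alpha/r$. Lemma 5.1, applied with $\sqrt2\delta$, gives
$$
\frac2{\alpha_E}\le r\Big(\frac{1-p}{(r-\alpha)^2}+\frac{8p}N\Big)\le\frac{10\alpha}N.
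$$
This proves (i). Since $AA^\top$ is the projector onto $\mathcal R(A)$, we have $z_k^*=b-\hat y$ for all $k\ge1$. The primary iteration is therefore (3.3).

Let $\Lambda=\lambda\sqrt{2N}$, $\hat u=J(\Lambda,0)=(\Lambda,\lambda,\dots,\lambda)$ and $\hat x=S_\lambda(\hat u)=(\Lambda-\lambda,0,\dots,0)$. Then $\hat u\in\partial f(\hat x)\cap\mathcal R$, so $\hat x$ solves (1.1). Also $u_0=-\hat u\ne0$.

For $u=J(t,y)$,
$$
x-\hat x=\Big(\sigma_0(t),\ \frac{\sigma(t+y)}{\sqrt{2N}},\ \frac{\sigma(t-y)}{\sqrt{2N}}\Big),\tag{5.1}
$$
where $\sigma_0(t)=S_\lambda(\Lambda+t)-(\Lambda-\lambda)$ and $\sigma(s)=S_\Lambda(\Lambda+s)$. Both functions are nondecreasing, 1-Lipschitz, and equal to the identity on $[0,\infty)$. Projecting onto $\mathcal R$ gives $e=J(e_t,e_y)$, with
$$
e_t=\tfrac12\sigma_0(t)+\tfrac14\langle\sigma(t+y)+\sigma(t-y)\rangle,\qquad e_y=\tfrac12\big(\sigma(t+y)-\sigma(t-y)\big).
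$$
We use the norm $W(u)=|t|+\langle|y|\rangle$. For any $u,u'\in\mathcal R$,
$$
|e_t(u)-e_t(u')|\le W(u-u'),\qquad\langle|e_y(u)-e_y(u')|\rangle\le W(u-u').\tag{5.2}
$$

*Step 2: a single-row step.* Such a step has the form $u^+=u-sv$, where
$$
s=\kappa\chi(u),\qquad\chi(u)=v^\top e(u)=2\delta e_t+\langle he_y\rangle.
$$
We may assume $\delta\le\frac12$ and $\kappa\ge16$. Then $\chi$ is 2-Lipschitz with respect to $W$, and $1\le W(v)\le\frac32$.

Evaluate (5.1) at the point $sv$. The number $s\chi(sv)$ is the inner product of $sv$ with the resulting vector, and every term of this inner product is nonnegative. For each entry $h_l$ of $h$, one of the numbers $s(\delta\pm h_l)$ is at least $|s|/2$. Hence $s\chi(sv)\ge s^2/8$, and
$$
|s|/8\le|\chi(sv)|\le|\chi(u)|+2W(u^+)=|s|/\kappa+2W(u^+).
$$
Thus $|s|\le32W(u^+)$. The triangle inequality now gives
$$
W(u)/49\le W(u^+)\le(1+3\kappa)W(u).\tag{5.3}
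$$
For at least one of the two signs of $h$, we have $|\chi(u)|\ge2\delta|e_t|$. Since $2\kappa\delta\ge M$, that sign yields
$$
W(u^+)\ge M|e_t(u)|-W(u).\tag{5.4}
$$

*Step 3: steps with the large block.* Such a step replaces $(t,y)$ by $(t-\gamma_0e_t,\ y-\gamma_1e_y)$, where
$$
\gamma_0=\frac{\alpha(1-2\kappa\delta^2)}{r-\alpha},\qquad\gamma_1=\frac{\alpha(1-\kappa/N)}{r-\alpha}.
$$
Both numbers lie in $[p/2,2p]$ for large $N$. By (5.2),
$$
W(u^+-u)\le4pW(u).\tag{5.5}
$$
We claim that
$$
0<W(u)\le\frac{\Lambda-\lambda}N\ \text{ and }\ |e_t(u)|\le\frac{W(u)}{256}\quad\Longrightarrow\quad e_t(u^+)\le e_t(u)-\frac{pW(u)}{128}.\tag{5.6}
$$
The first hypothesis gives $|t|+\max_l|y_l|\le\Lambda-\lambda$. In this region $\sigma_0(t)=t$ and $\sigma$ acts as the positive part. Thus
$$
e_t=t/2+\varrho/4,\qquad\varrho=\langle(t+y)_++(t-y)_+\rangle.
$$
If $t\ge0$, then $e_t\ge W(u)/4$, which is excluded. So $t<0$, and
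$$
\varrho=\langle(|y|-|t|)_+\rangle,\qquad e_y=\tfrac12\operatorname{sign}(y)(|y|-|t|)_+.
$$
From $W(u)\le2|t|+\varrho=2\varrho-4e_t$ we obtain $\varrho\ge W(u)/4$. Updating $y$ with $t$ fixed multiplies $\varrho$ by $1-\gamma_1/2$, which lowers $e_t$ by at least $pW(u)/64$. Updating $t$ then changes $e_t$ by at most $\gamma_0|e_t(u)|\le pW(u)/128$. This proves (5.6).

Let $K=\lfloor1/(8p)\rfloor$, so that $1/9\le pK\le1/8$ for large $N$. Put $\eta=2^{-14}$ and $W_*=(\Lambda-\lambda)/(2N)$. Suppose $0<W(u)\le W_*$, and let $\bar u_0=u,\bar u_1,\dots,\bar u_K$ be the trajectory that uses only the large block. By (5.5),
$$
W(u)/2\le W(\bar u_k)\le2W(u).
$$
Set $a_k=e_t(\bar u_k)/W(u)$. By (5.2) and (5.5), $|a_{k+1}-a_k|\le8p\le\eta$. By (5.6), $a_{k+1}\le a_k-p/256$ whenever $|a_k|\le2\eta$.

It follows that $a_k$ decreases by at least $p/256$ per step while in $[-\eta,\eta]$. Once below $-\eta$, it stays below $-\eta$. The number of indices with $|a_k|\le\eta$ is therefore at most $512\eta/p+1\le K/2$. Hence
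$$
|e_t(\bar u_k)|>\eta W(u)\quad\text{for at least }K/2\text{ indices }k<K.\tag{5.7}
$$

*Step 4: repulsion from the solution.* Run the random iteration for $K$ steps from a point $u$ with $0<W(u)\le W_*$, and call the endpoint $u'$. Let $X=\log(W(u')/W(u))$, and let $\ell$ be the number of single-row steps. Then $\mathbb E\ell\le1/8$.

Let $\mathcal E$ be the event that $\ell=1$, that this step occurs at an index from (5.7), and that its sign satisfies (5.4). Then
$$
\Pr(\mathcal E)\ge\frac K2\cdot\frac p2\,(1-p)^{K-1}\ge\frac1{42}.
$$
By (5.3), (5.4) and (5.5), provided $M\eta\ge3$,
$$
X\ge-\log2-\ell\log49+\mathbf 1_{\mathcal E}\log(M\eta-2).
$$
We now fix $M$ so that $\frac1{42}\log(M\eta-2)\ge1+\log2+\frac18\log49$. Then $\mathbb EX\ge1$.

By (5.3) and (5.5), there is a constant $B\ge1$, depending on $N$, that bounds the change of $\log W$ over at most $K$ steps from any nonzero point. Take $\vartheta=1/(2B^2)$. For $0<W(u)\le W_*$,
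$$
\mathbb E\,\mathrm e^{-\vartheta X}\le1-\vartheta+\vartheta^2B^2=1-\vartheta/2.
$$
For $W(u)>W_*$, we have $W(u')\ge\mathrm e^{-B}W_*$. The Markov property therefore gives
$$
\mathbb EW(u_{k+K})^{-\vartheta}\le(1-\vartheta/2)\,\mathbb EW(u_k)^{-\vartheta}+\mathrm e^{\vartheta B}W_*^{-\vartheta}.
$$
Since $u_0\ne0$, it follows that $\sup_k\mathbb EW(u_k)^{-\vartheta}<\infty$.

It remains to pass to $x_k$. If $\|x-\hat x\|<\Lambda-\lambda$, then (5.1) gives $\sigma_0(t)=t$ and $t+|y_l|\le\sqrt{2N}\,\|x-\hat x\|$ for every $l$. Hence, in all cases,
$$
\|x-\hat x\|\ge\min\Big\{\Lambda-\lambda,\ \frac{W(u)}{2+\sqrt{2N}}\Big\}.
$$
This proves the moment bound in (ii). The last two assertions follow from Fatou's lemma and Markov's inequality. ∎

**Remark 5.4.** By (i), $\alpha<\alpha_E$ for large $N$. With the same matrix, blocks and parameters, the method therefore converges linearly if $\lambda=0$. The example is asymptotic, since the constant $M$ in the proof is very large. It also uses a dual solution whose entries off the support lie exactly at the threshold $\lambda$.

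## 6. Conclusion

A relaxation parameter that is stable for the Euclidean averaging block method remains stable for every 1-strongly convex quadratic objective. For general objectives it may have to be reduced by a factor of order $\min\{\tau,\sqrt r\}$, and a reduction of this order always suffices. The sparse objective already attains the order $\sqrt r$. The value $\alpha_*$ in (4.2), obtained from one Lyapunov equation, gives a convergence range for rRABEBK that can extend far beyond one-step descent.

These results do not certify the particular value $2.25/\beta_{\max}$ used in [2]. For Gaussian matrices, Proposition 4.5 guarantees only some margin beyond $2/\beta_{\max}$. Two questions remain open: the size of that margin, and whether the sparse method can fail below $\alpha_E$ when some dual solution has all entries off the support strictly inside $(-\lambda,\lambda)$.
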